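\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Lap}{\mathbf{L}}

\title{\LARGE\bf A Short Proof of Convergence and Privacy in
Quantized Decentralized Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents that optimize over a network can save bandwidth and conceal
their data by exchanging randomly quantized states. Wang and
Ba\c{s}ar stated that an algorithm of this kind converges, for convex
and non-convex objectives, even when the quantization error grows
with the state. In this paper, we give a short, self-contained proof
of their theorems. It needs neither bounded iterates nor a rate of
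consensus. One telescoping sum and the Cauchy--Schwarz inequality show
that the disagreement among agents vanishes on average, and each
convergence theorem then follows in a few lines. The proof covers all
stepsizes allowed in the original statements and a larger class of
quantizers. It also closes a gap, because the boundedness lemma behind
the original proof is false in general. Differential privacy of the
ternary quantizer follows from a coupling.
\end{abstract}

\section{Introduction}

In sensor networks and collaborative learning, agents minimize a sum
of private objectives by talking to their neighbors. Random
quantization shortens their messages and makes them less revealing,
but it feeds noise into every iteration. The usual remedy is to use
two diminishing stepsizes, one for the messages and one for the
gradients.

Srivastava and Nedi\'c \cite{SN} used two stepsizes for constrained
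convex problems with noisy links. Later results cover quantized
messages with strongly convex objectives \cite{QDGD}, non-convex
objectives with noise of bounded variance and power-law stepsizes
\cite{DIMIX}, and state-independent privacy noise \cite{WN}. Li, Fu,
and Fu \cite{LFF} allow noise that grows with the relative states, for
convex objectives and a restricted family of monotone stepsizes. The
recent differential-inclusion analysis in \cite{ZXL} treats nonsmooth
coercive objectives under conditions on ratios of the stepsizes.

None of these results contains the theorems of Wang and Ba\c{s}ar
\cite{WB}. There, the objective need not be convex or coercive, the
quantization error may be proportional to the state, and the stepsizes
obey only three summability conditions. The argument in \cite{WB} has
three stages. It bounds the second moment of the iterates with a
Robbins--Siegmund lemma, obtains a rate of consensus from a second
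lemma on recursions, and inserts this rate into a descent inequality.
The first stage is not valid in general (Remark~\ref{rem:gap}).

We replace the first two stages with one observation. Let $S_t$ be the
sum of the gradient stepsizes up to time $t$. The theorems concern
sums divided by $S_t$, so the accumulated disagreement only has to be
$o(S_t)$. For this, it is enough to know that the network average has
moved a distance $O(S_t)$, which is the triangle inequality.

The contributions are the following: 1) we prove Theorems 1 and 2 of
\cite{WB} from one elementary lemma, with no auxiliary result on
recursions or supermartingales; 2) we weaken the condition on the
quantizer, so that it includes the ternary scheme with a fixed
threshold; 3) we prove the privacy bound in Theorem 3 of \cite{WB}
without a case analysis, and make precise what it gives for gradients.

Several ingredients are borrowed. Summing a recursion for the squared
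disagreement is standard when there are two stepsizes \cite{SN,WN}.
Inserting a growth bound on the states into that recursion appears in
\cite{LFF}, where the bound is exponential in $S_t$ and is used to
obtain a rate of consensus. The inequalities for the average state in
Secs.~IV and V are the usual ones \cite{Lian,NJLS}, also used in
\cite{WB}. What we add is that the linear growth bound, combined with
Cauchy--Schwarz over time, suffices under exactly the stepsize
conditions of \cite{WB}.

Sec.~II lists the assumptions and Sec.~III recalls the algorithm.
Secs.~IV and V treat non-convex and convex objectives. Sec.~VI treats
privacy, and Sec.~VII concludes.

{\bf Notation:} We write $\|\cdot\|$ for the Euclidean norm and the
induced matrix norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the
$\ell_1$ and $\ell_\infty$ norms, and $\otimes$ for the Kronecker
product. Given $u_1,\dots,u_m\in\R^d$, their stack is $u\in\R^{md}$
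and their mean is $\bar u\in\R^d$. The iteration index is a
superscript on vectors and a subscript on scalars.

\section{Problem Formulation}

A network of $m$ agents seeks to minimize
\[
f(x)=\frac1m\sum_{i=1}^m f_i(x),\qquad x\in\R^d .
\]
At iteration $k$, agent $i$ holds a state $x_i^k$, draws a stochastic
gradient $g_i^k$, and sends the message $q_i^k=\Q(x_i^k)$, where the
quantizer $\Q$ uses fresh randomness. Let $\E_k$ denote expectation
conditional on the history before these draws.

\begin{assumption}\label{as:f}
Each $f_i$ is $G$-Lipschitz and has an $L$-Lipschitz gradient, and $f$
has a minimizer $x^*$. Moreover,
\[
\E_k g_i^k=\nabla f_i(x_i^k),\qquad
\E_k\|g_i^k-\nabla f_i(x_i^k)\|^2\le\sigma^2 .
\]
\end{assumption}

\begin{assumption}\label{as:graph}
The weights $w_{ij}=w_{ji}\ge0$ define a connected graph. Thus its
Laplacian $L_w$ has second smallest eigenvalue $\rho>0$.
\end{assumption}

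\begin{assumption}\label{as:Q}
There is a constant $\beta$ such that, for all $x\in\R^d$,
\[
\E\,\Q(x)=x,\qquad \E\|\Q(x)-x\|^2\le\beta(1+\|x\|^2).
\]
\end{assumption}

Assumptions \ref{as:f} and \ref{as:graph} are those of \cite{WB},
with a name given to the Lipschitz constant of the $f_i$.
Assumption~\ref{as:Q} is weaker than its counterpart, which requires
the bound $\beta\|x\|^2$ and independence across agents.

Since $\|\nabla f_i\|\le G$, Assumption~\ref{as:f} gives
\begin{equation}\label{eq:M}
\E\|\bar g^k\|^2\le\E\|g^k\|^2\le M^2:=m(G^2+\sigma^2).
\end{equation}

Privacy is measured as in \cite{WB}.

\begin{definition}
A randomized map $H$ is $(0,\delta)$-differentially private if
$P(H(x)\in A)\le P(H(x')\in A)+\delta$ for every set $A$ of outputs
and all inputs with $\|x-x'\|_1\le1$.
\end{definition}

\section{The Quantized Decentralized Algorithm}

The algorithm of \cite{WB} starts from $x_i^0=0$ and iterates
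\begin{equation}\label{eq:alg}
x_i^{k+1}=x_i^k+\epsilon_k\sum_{j}w_{ij}(q_j^k-q_i^k)
-\epsilon_k\lambda_k g_i^k .
\end{equation}
The stepsizes are any positive deterministic sequences with
\begin{equation}\label{eq:steps}
\sum_k\epsilon_k\lambda_k=\infty,\quad
\sum_k\epsilon_k^2<\infty,\quad
\sum_k\epsilon_k\lambda_k^2<\infty .
\end{equation}
Put
\[
\gamma_k=\epsilon_k\lambda_k,\qquad S_t=\sum_{k=0}^t\gamma_k .
\]
Then $S_t\uparrow\infty$ and $\epsilon_k\to0$, and
$\gamma_k^2=\epsilon_k\cdot\epsilon_k\lambda_k^2$ is summable.

Let $\Lap=L_w\otimes I_d$, and let $\Pi$ be the orthogonal projection
on $\R^{md}$ given by $(\Pi u)_i=u_i-\bar u$. Then
$\Pi\Lap=\Lap\Pi=\Lap$. Define the disagreement and its size by
\[
y^k=\Pi x^k,\qquad e_k=\big(\E\|y^k\|^2\big)^{1/2},
\]
so that $\E\|y_i^k\|\le e_k$ for each $i$. The update \eqref{eq:alg}
reads $x^{k+1}=x^k-\epsilon_k\Lap q^k-\gamma_kg^k$, and it splits into
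\begin{align}
\bar x^{k+1}&=\bar x^k-\gamma_k\bar g^k,\label{eq:mean}\\
y^{k+1}&=y^k-\epsilon_k\Lap q^k-\gamma_k\Pi g^k.\label{eq:dis}
\end{align}
By induction, each $x^k$ has a finite second moment, so all
expectations below are finite.

\section{Convergence Analysis for Non-convex Objectives}

We first show that the agents agree on average over time.

\begin{lemma}\label{lem}
Under Assumptions \ref{as:f}--\ref{as:Q} and \eqref{eq:steps},
\[
\sum_{k=0}^t\gamma_ke_k=o(S_t)\qquad\text{as }t\to\infty .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:M}, \eqref{eq:mean}, and the triangle inequality in mean
square, $\E\|\bar x^k\|^2\le M^2S_k^2$. Hence
$\E\|x^k\|^2\le mM^2S_k^2+e_k^2$. Since $S_k\ge\gamma_0>0$,
Assumption~\ref{as:Q} provides a constant $C$, independent of $k$,
such that
\[
2\,\E\|\Lap q^k\|^2\le C(S_k^2+e_k^2).
\]
The quantizer is unbiased and $\Lap x^k=\Lap y^k$, so
\[
\E\langle y^k,\Lap q^k\rangle=\E\langle y^k,\Lap y^k\rangle
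\ge\rho e_k^2 .
\]
Expanding the square of \eqref{eq:dis} therefore gives
\[
\begin{aligned}
e_{k+1}^2\le{}&e_k^2-2\rho\epsilon_ke_k^2+2M\gamma_ke_k\\
&+C\epsilon_k^2(S_k^2+e_k^2)+2M^2\gamma_k^2 .
\end{aligned}
\]
Here $2M\gamma_ke_k\le\frac\rho2\epsilon_ke_k^2
+\frac{2M^2}{\rho}\epsilon_k\lambda_k^2$. For all large $k$ we also
have $C\epsilon_k\le\rho/2$, and thus
\[
\rho\epsilon_ke_k^2\le e_k^2-e_{k+1}^2+C\epsilon_k^2S_k^2
+2M^2\Big(\frac{\epsilon_k\lambda_k^2}{\rho}+\gamma_k^2\Big).
\]
The last term is summable, so telescoping yields
\begin{equation}\label{eq:energy}
\rho\sum_{k=0}^t\epsilon_ke_k^2
\le O(1)+C\sum_{k=0}^t\epsilon_k^2S_k^2=o(S_t^2).
\end{equation}
The final equality is dominated convergence: in
$\sum_{k\le t}\epsilon_k^2(S_k/S_t)^2$, the $k$th term is at most
$\epsilon_k^2$ and tends to zero as $t\to\infty$. By Cauchy--Schwarz,
\eqref{eq:steps}, and \eqref{eq:energy},
\[
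\Big(\sum_{k=0}^t\gamma_ke_k\Big)^2
\le\sum_{k=0}^t\epsilon_k\lambda_k^2\cdot
\sum_{k=0}^t\epsilon_ke_k^2=o(S_t^2).\qedhere
\]
\end{proof}

Write $h^k=\frac1m\sum_i\nabla f_i(x_i^k)$, so that
$\E_k\bar g^k=h^k$. The next statement is Theorem 1 of \cite{WB}.

\begin{theorem}\label{th:nonconvex}
Under Assumptions \ref{as:f}--\ref{as:Q} and \eqref{eq:steps},
\[
\begin{aligned}
&\lim_{t\to\infty}\frac1{S_t}\sum_{k=0}^t
\gamma_k\E\|\nabla f(\bar x^k)\|^2=0,\\
&\lim_{t\to\infty}\frac1{S_t}\sum_{k=0}^t\gamma_k\E\|h^k\|^2=0 .
\end{aligned}
\]
\end{theorem}

\begin{proof}
Since $\nabla f$ is $L$-Lipschitz, \eqref{eq:M} and \eqref{eq:mean}
give
\[
\E f(\bar x^{k+1})\le\E f(\bar x^k)
-\gamma_k\E\langle\nabla f(\bar x^k),h^k\rangle
+\tfrac12LM^2\gamma_k^2 .
\]
The norm of $\nabla f(\bar x^k)-h^k$ is at most $2G$, and also at most
$\frac Lm\sum_i\|y_i^k\|$. Multiplying these two bounds, we get
\[
\E\|\nabla f(\bar x^k)-h^k\|^2\le2GLe_k .
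\]
Now use $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ and sum
over $k$:
\[
\begin{aligned}
&\sum_{k=0}^t\gamma_k\E\big[\|\nabla f(\bar x^k)\|^2+\|h^k\|^2\big]\\
&\le2\big(f(0)-f(x^*)\big)+2GL\sum_{k=0}^t\gamma_ke_k
+LM^2\sum_{k=0}^t\gamma_k^2 .
\end{aligned}
\]
The right side is $o(S_t)$ by Lemma~\ref{lem}.
\end{proof}

\begin{remark}
The first limit also holds with any agent's state $x_p^k$ in place of
$\bar x^k$, because
$\E\|\nabla f(x_p^k)\|^2\le\E\|\nabla f(\bar x^k)\|^2+2GLe_k$.
\end{remark}

\begin{remark}\label{rem:gap}
Lemma 2 of \cite{WB} asserts that $\sup_k\E\|x^k\|^2<\infty$. Its
proof treats $\lambda_k^2$ as summable, which contradicts
\eqref{eq:steps} by Cauchy--Schwarz. The assertion itself can fail.
Take $d=1$, exact gradients, $\Q(x)=x$, and
\[
f_i(x)=\frac{x+2}{1+(x+2)^2}\quad\text{for all }i .
\]
Assumption~\ref{as:f} holds with $x^*=-3$. All agents follow
$x^{k+1}=x^k-\gamma_kf'(x^k)$ from $0$. As $f'<0$ on $[0,\infty)$ and
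$\sum_k\gamma_k=\infty$, this sequence increases to infinity. Any
proof of Theorem~\ref{th:nonconvex} must therefore allow unbounded
iterates.
\end{remark}

\section{Convergence Analysis for Convex Objectives}

Theorem 2 of \cite{WB} consists of the two limits in
Theorem~\ref{th:nonconvex} and the following statement on function
values. Its extra hypothesis $\sum_k\epsilon_k^{3/2}\lambda_k<\infty$
is omitted here; it already follows from \eqref{eq:steps} by
Cauchy--Schwarz.

\begin{theorem}\label{th:convex}
Suppose that Assumptions \ref{as:f}--\ref{as:Q} and \eqref{eq:steps}
hold and that each $f_i$ is convex. Then, for every agent $p$,
\[
\lim_{t\to\infty}
\E f\Big(\frac1{S_t}\sum_{k=0}^t\gamma_kx_p^k\Big)=f(x^*).
\]
\end{theorem}

\begin{proof}
We have $\bar x^k=x_i^k-y_i^k$ and $x_i^k-x_p^k=y_i^k-y_p^k$. Since
$f_i$ is convex and $G$-Lipschitz,
\[
\begin{aligned}
&\langle\nabla f_i(x_i^k),\bar x^k-x^*\rangle
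\ge f_i(x_i^k)-f_i(x^*)-G\|y_i^k\|\\
&\qquad\ge f_i(x_p^k)-f_i(x^*)-2G\|y_i^k\|-G\|y_p^k\| .
\end{aligned}
\]
Let $D_k=\E\|\bar x^k-x^*\|^2$. By \eqref{eq:M}, \eqref{eq:mean}, and
the average of the last display over $i$,
\[
\begin{aligned}
D_{k+1}-D_k&\le-2\gamma_k\E\langle h^k,\bar x^k-x^*\rangle
+M^2\gamma_k^2\\
&\le-2\gamma_k\E\big[f(x_p^k)-f(x^*)\big]\\
&\quad+6G\gamma_ke_k+M^2\gamma_k^2 .
\end{aligned}
\]
Summing and applying Lemma~\ref{lem}, we find
\[
\sum_{k=0}^t\gamma_k\E\big[f(x_p^k)-f(x^*)\big]=o(S_t).
\]
Divide by $S_t$, and use Jensen's inequality and $f\ge f(x^*)$.
\end{proof}

\section{Privacy Analysis}

We now specialize to the quantizer used for privacy in \cite{WB}.

\begin{definition}\label{def:ternary}
Let $r>0$ and $\|x\|_\infty\le r$. The ternary quantizer replaces each
coordinate $x_\ell$, independently, by $r\,\mathrm{sign}(x_\ell)$ with
probability $|x_\ell|/r$ and by $0$ otherwise.
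\end{definition}

We use the well-known dithered form of random rounding \cite{ACR}:
\[
\Q_r(x)_\ell=r\lfloor x_\ell/r+U_\ell\rfloor,
\]
where $U_1,\dots,U_d$ are independent and uniform on $[0,1)$. The
integer $\lfloor a+U_\ell\rfloor$ equals $\lfloor a\rfloor$ or
$\lfloor a\rfloor+1$ and has mean $a$. Hence $\Q_r$ is the ternary
quantizer whenever $\|x\|_\infty\le r$, as is presupposed in
\cite{WB}. It is also defined for larger inputs, where it uses more
levels, so we need not assume that the states stay in this range.

\begin{theorem}\label{th:privacy}
Run \eqref{eq:alg} with $\Q=\Q_r$, under Assumptions \ref{as:f} and
\ref{as:graph} and \eqref{eq:steps}.
\begin{enumerate}
\item The conclusions of Theorem~\ref{th:nonconvex} hold, and so does
that of Theorem~\ref{th:convex} if the $f_i$ are convex.
\item In every iteration, the map $x_i^k\mapsto q_i^k$ is
$(0,1/r)$-differentially private.
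\item Let $j\le k$. With the messages of iterations $0,\dots,k$ and
the other gradients held fixed, the map $g_i^j\mapsto q_i^{k+1}$ is
$(0,\gamma_j/r)$-differentially private. In particular, it is
$(0,1/r)$-differentially private if $\gamma_j\le1$.
\end{enumerate}
\end{theorem}

\begin{proof}
The quantizer $\Q_r$ is unbiased and moves each coordinate by at most
$r$. So Assumption~\ref{as:Q} holds with $\beta=dr^2$, which
proves 1).

Quantize two inputs $x$ and $x'$ with the same $U_1,\dots,U_d$. For
$a\ge b$, the difference
$\lfloor a+U_\ell\rfloor-\lfloor b+U_\ell\rfloor$ is a nonnegative
integer with mean $a-b$, so it is nonzero with probability at most
$a-b$. A union bound over the coordinates gives, for every set $A$,
\[
\begin{aligned}
&P(\Q_r(x)\in A)-P(\Q_r(x')\in A)\\
&\qquad\le P\big(\Q_r(x)\ne\Q_r(x')\big)\le\|x-x'\|_1/r .
\end{aligned}
\]
This proves 2). It also proves 3), because \eqref{eq:alg} gives
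$x_i^{k+1}=z-\gamma_jg_i^j$, where $z$ depends only on the quantities
held fixed.
\end{proof}

\begin{remark}
Parts 1) and 2) are the two claims to which \cite{WB} reduces its
Theorem 3; part 2) is interpreted there as privacy of the gradients.
Part 3) measures adjacency on the gradient itself. Its condition
$\gamma_j\le1$ holds for all large $j$, and for all $j$ in the
experiments of \cite{WB}. The condition cannot be dropped. If $d=1$,
$r>1$, and $\gamma_0>1$, then $q_i^1$ is nonzero with probability $0$
when $g_i^0=0$, and with probability $\min\{1,\gamma_0/r\}>1/r$ when
$g_i^0=1$.
\end{remark}

\begin{remark}
The additive constant in Assumption~\ref{as:Q} is needed for part 1).
For $d=1$, the ternary quantizer has variance $r|x|-x^2$, which is not
bounded by any multiple of $x^2$ near the origin.
\end{remark}

\section{Conclusions}

Both convergence theorems of Wang and Ba\c{s}ar follow from the
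estimate $\sum_{k\le t}\gamma_ke_k=o(S_t)$. This estimate holds for
unbounded iterates and for stepsizes with no monotonicity or
prescribed decay, and it applies to the ternary quantizer, whose
privacy follows from a coupling. The pointwise consensus rate in
Lemma 3 of \cite{WB} and the power-law rates in its corollaries are
separate claims, which we neither use nor assert.

\end{document}
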